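# Sharp Preview Bounds for Cooperative Regulation of Time-Varying Multi-input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents drives a time-varying linear plant, and each agent privately owns one input matrix. The distributed Linear Quadratic Regulator (LQR) of Duan et al. keeps the cost bounded with one exchange per step, but it needs these matrices in advance over the whole horizon. We determine how far this preview can be shortened. Each agent knows the initial state and the state matrices, learns its own input matrix $H$ steps ahead, and may use any deterministic strategy with messages of any size. The graph has diameter $D$, the state matrices have norm at most $a$, and the normalized $L$-step reachability Gramians lie between $I$ and $\kappa I$. If $m=D+L-1-H\ge1$ and the state dimension $n$ is at least $2(D+L)$, the best worst-case exponential rate of the state and inputs is exactly $a\big(\frac{\kappa-1}{\kappa+1}\big)^{1/m}$. In every dimension, on undirected graphs and directed rings, the least preview that bounds the cost for all $a$ and $\kappa$ is exactly $D+L-\lceil L/n\rceil$. On directed rings with $n\ge2$, this preview remains necessary even if every agent measures the current state.

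## I. Introduction

When several robots carry one object, the effect of each robot depends on a contact geometry that changes with time and is measured by that robot alone. Duan et al. [1] model such tasks by a linear plant whose time-varying input matrices are private to the agents of a network. Their controller uses one exchange per step, in place of the repeated averaging of [2]. Under joint controllability over windows of $L$ steps, they give a cost bound that is uniform in the horizon. The underlying coupled Riccati equations were later studied for time-invariant plants in [3].

The recursion in [1] runs backward from the final time. Each robot must therefore know its contact geometry for the whole task before the task begins. This paper asks how much of that knowledge is needed by any controller that exchanges messages once per step.

For a single controller, stabilization with a finite preview is classical [4]. Qu et al. [5] use short predictions when the input matrix lacks full row rank, and show by example that stabilization can be impossible without them. Lin et al. [6] prove stability and regret bounds for sufficiently long prediction windows, which contain at least $L$ steps. For finitely many switching modes, a given amount of preview can be tested by families of matrix inequalities [7]. For networks, the price of local model knowledge has been studied for constant parameters [8] and random parameters [9], [10], and unknown constant plants can be stabilized under communication delay [11]. To our knowledge, these works do not determine the least preview for uniformly controllable plants, or the best rate available with less, even for one agent.

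The contributions are as follows.

1. For agents that know the initial state, as in Algorithm 1 of [1], we find the optimal rate on every strongly connected graph when $n\ge2(D+L)$ (Theorem 1). The graph matters only through its diameter. The lower bound covers nonlinear strategies with unlimited memory and message size.
2. In the same setting, preview $D+L-\lceil L/n\rceil$ suffices for a bounded cost on every such graph and in every dimension. On undirected graphs and directed rings, no smaller preview suffices for all plant bounds (Theorem 2).
3. If the agents measure the state, they can signal through the plant. We prove matching bounds in this setting too, on directed rings and on graphs with enough widely separated agents, under the dimension conditions of Theorem 3.

The upper bound in Theorem 1 is Richardson's iteration [12] run on overlapping windows. A similar slowdown, linear in the delay, is known for delayed gradient methods [13]. Our lower bounds choose signs adaptively, in the spirit of resisting oracles [14]. The main new ingredient is a rotating family of input directions that meets the Gramian bounds exactly on every sliding window and defeats each agent's knowledge of its own future.

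Section II gives the model, Section III the results, and Section IV an example. Section V concludes, and the proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Matrix inequalities refer to the semidefinite order. We write $\Phi_{t,s}=A_{t-1}\cdots A_s$ for $t>s$, and $\Phi_{t,t}=I$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

The agents $1,\dots,N$ are the nodes of a directed graph $\mathcal G$. A message sent along an edge at step $k$ arrives at step $k+1$.

**Assumption 1** [Communication topology]. $\mathcal G$ is strongly connected.

Let $d_{ij}$ be the number of steps a message needs to travel from $j$ to $i$, and let $D=\max_{i,j}d_{ij}$. The case $N=1$, $D=0$ is centralized control. On the *directed ring*, agent $j$ sends only to $j+1$ modulo $N$, so $d_{ij}=(i-j)\bmod N$ and $D=N-1$.

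### B. Problem Statement

The plant and the cost are

$$x_{k+1}=A_kx_k+\sum_{i=1}^N B_{k,i}u_{k,i},\qquad J_M=\sum_{k=0}^{M}x_k^TQ_kx_k+\sum_{k=0}^{M-1}\|u_k\|^2. \tag{1}$$

Here $x_k\in\mathbb R^n$, the vector $u_k$ stacks the $u_{k,i}$, and $B_k=[B_{k,1},\dots,B_{k,N}]$. We take $B_{k,i}\in\mathbb R^{n\times n}$, with zero columns allowed and the input weights absorbed. The state weights are given and satisfy $q_1I\le Q_k\le q_2I$ with $q_1>0$.

Fix $a>0$, $\kappa>1$ and an integer $L\ge1$. Define the normalized reachability Gramian

$$W_k=\sum_{t=k}^{k+L-1}a^{-2(k+L-1-t)}\,\Phi_{k+L,t+1}B_tB_t^T\Phi_{k+L,t+1}^T .$$

**Assumption 2** [Boundedness and joint reachability]. For all $k\ge0$,

$$\|A_k\|\le a,\qquad B_kB_k^T\le\kappa I,\qquad I\le W_k\le\kappa I.$$

Let $\mathcal P(a,\kappa)$ denote this class of plants.

**Remark 1.** Every bounded, uniformly reachable plant lies in such a class after its inputs are rescaled by a constant. The Gramian in [1] uses different transition matrices. All our lower bounds have $A_k=aI$, so their plants also satisfy Assumptions 2 and 3 of [1].

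The graph, the class, all $A_t$ and $Q_t$, and $x_0$ are known to everyone. Agent $j$ learns $B_{t,j}$ at step $t-H$, where the integer $H\ge0$ is the *preview*. Communication starts at step $-H$. We consider two information patterns.

**Pattern 1.** The input $u_{k,i}$ is any deterministic function of the common data and of

$$\{B_{t,j}:\ 1\le j\le N,\ \ 0\le t\le k+H-d_{ij}\}. \tag{2}$$

Forwarding every new matrix delivers (2), and no protocol delivers more.

**Pattern 2.** The input $u_{k,i}$ may also depend on $x_1,\dots,x_k$.

A *strategy* is a choice of these functions. The best guaranteed cost is

$$V_M=\inf_{\text{strategies}}\ \sup_{\mathcal P(a,\kappa),\ \|x_0\|=1}J_M .$$

We call $\gamma>0$ the *optimal rate* if there are constants $C$ and $T$, depending only on $\mathcal G,H,n,L,a,\kappa$, with two properties.

- **(a)** Some strategy gives $\|x_k\|+\|u_k\|\le C\gamma^k\|x_0\|$ for every plant in the class, every $x_0$ and every $k$.
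- **(b)** For every strategy, there are a plant in the class with $A_k=aI$ and a unit vector $x_0$ such that $\sum_{t=k}^{k+T}(\|x_t\|+\|u_t\|)\ge\gamma^k/C$ for every $k\ge0$.

Squaring and summing these inequalities, and using $J_M\ge q_1$ for short horizons, gives

$$V_M=\Theta\Big(\sum_{k=0}^M\gamma^{2k}\Big), \tag{3}$$

with constants independent of $M$. We address two questions.

**1)** What is the optimal rate for a given preview?

**2)** What is the least preview for which $\sup_MV_M<\infty$ for all $a$ and $\kappa$?

## III. Main Results

Throughout, let

$$c=\frac{\kappa-1}{\kappa+1},\qquad m=D+L-1-H.$$

At step $k$, all agents know all input matrices up to step $k+H-D$. Thus $m$ counts the steps by which their shared knowledge falls short of a full window.

### A. Controller Design

Fix an integer $\ell\ge1$ and put $g=2/(\kappa+1)$. A window of $L$ steps starts every $\ell$ steps, so windows may overlap. Define

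$$y_0=\Phi_{L,0}x_0,\qquad y_{b+1}=\Phi_{(b+1)\ell+L,\,b\ell+L}\,(I-gW_{b\ell})\,y_b. \tag{4}$$

Agent $i$ applies $u_{t,i}=\sum_{b\ge0}u^{(b)}_{t,i}$, where

$$u^{(b)}_{t,i}=-a^{-2(b\ell+L-1-t)}B_{t,i}^T\Phi_{b\ell+L,t+1}^T\,g\,y_b\quad\text{for } b\ell\le t<b\ell+L, \tag{5}$$

and $u^{(b)}_{t,i}=0$ at other steps.

**Proposition 1.** Under Assumptions 1 and 2, the controller (4)–(5) satisfies (a) with $\gamma=ac^{1/\ell}$. It obeys Pattern 1 if $\ell\ge m$. If $\ell=L$, it obeys Pattern 2 and needs no messages.

Appendix A contains the proof. If $m\le0$, every agent knows $W_0$ at step $0$. Using only the first window, with $W_0^{-1}y_0$ in place of $gy_0$, then gives $x_L=0$ at a bounded cost.

### B. The Optimal Rate

The controller above takes only a gradient step in each window, and computes $y_b$ only from matrices that have reached every agent. Nevertheless, its rate cannot be improved.

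**Theorem 1.** Let Assumptions 1 and 2 hold, with Pattern 1 and $m\ge1$. Suppose that

$$n\ge L+1+\lfloor (H+D)/m\rfloor, \tag{6}$$

which is true whenever $n\ge2(D+L)$. Then the optimal rate is

$$\gamma=a\left(\frac{\kappa-1}{\kappa+1}\right)^{1/(D+L-1-H)}.$$

The proof is in Appendices B and C. By (3), $V_M$ is bounded if $\gamma<1$, grows linearly if $\gamma=1$, and grows exponentially if $\gamma>1$. Solving $\gamma<1$ for $H$, and including the case $m\le0$, gives the following.

**Corollary 1.** Let Assumptions 1 and 2 hold, with Pattern 1, $a>1$ and $n\ge2(D+L)$. Then $\sup_MV_M<\infty$ if and only if

$$H\ \ge\ D+L-\left\lceil\frac{\ln(1/c)}{\ln a}\right\rceil .$$

**Remark 2.** However slight the instability $a>1$, the full preview $D+L-1$ is needed in Corollary 1 once $\kappa\ge(a+1)/(a-1)$. If $\rho$ exchanges per step are allowed, Theorem 1 applies to the $\rho$-th power of $\mathcal G$, whose diameter is $\lceil D/\rho\rceil$.

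### C. The Least Preview in Every Dimension

Some condition on $n$ is needed in Theorem 1. When $n<L$, a window shorter than $L$ must occasionally be reachable, and the agents can wait for it. Let

$$H^*=D+L-\lceil L/n\rceil .$$

Call a nonempty set $\mathcal C$ of agents *diametral* if every $i\in\mathcal C$ has some $j\in\mathcal C$ with $d_{ij}=D$. An undirected graph has such a set with at most two agents. On a directed ring, the set of all agents is diametral.

**Theorem 2.** Let Assumptions 1 and 2 hold, with Pattern 1 and any $n\ge1$.

1. If $H\ge H^*$, then for all $a$ and $\kappa$ some strategy gives $x_k=0$ for all $k\ge2L-1$, and $\sup_MV_M<\infty$.
2. Suppose that $\mathcal G$ has a diametral set of $r$ agents. If $H<H^*$ and $a>2^r-1$, then $V_M$ grows at least exponentially in $M$ for all sufficiently large $\kappa$.

In particular, on undirected graphs and directed rings, $H^*$ is the least preview that bounds the cost for all $a$ and $\kappa$.

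The proof is in Appendix D. For a single controller the answer is $L-\lceil L/n\rceil$. This includes state feedback, because a single controller can compute the state from its own past inputs.

### D. State Feedback

Under Pattern 2, an agent with a nonzero input matrix can encode information in the next state, which everybody sees. The next theorem allows such signaling.

**Theorem 3.** Let Assumptions 1 and 2 hold, with Pattern 2 and $n\ge2$.

1. Let $H<D$. Suppose that $\mathcal G$ is a directed ring, or contains $\lfloor H/L\rfloor+2$ agents with $d_{ij}>H$ for all distinct $i,j$ among them. Then the optimal rate is $ac^{1/L}$.
2. If $\mathcal G$ is a directed ring, $D\le H\le D+L-2$ and $n\ge L$, then the optimal rate is $ac^{1/m}$.
3. If $\mathcal G$ is a directed ring, $H<H^*$ and $a>1$, then $V_M$ grows at least exponentially in $M$ for all sufficiently large $\kappa$.

The proof is in Appendix E.

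**Remark 3.** In part 1, the optimal rate is attained with no messages and no preview of the input matrices, so neither resource improves it. On a directed ring with $n\ge\max\{2,L\}$, part 3 shows that a guarantee for all $a$ and $\kappa$ requires each agent to see $H^*+1=N+L-1$ of its matrices, counting the current one. This is within one of the window $N+L$ that appears in the analysis of [1].

## IV. Example

After rescaling the inputs, the second experiment in [1] has $N=n=50$, $L=1$, $a=1.02$ and $\kappa=9$. Consider the whole class with these constants on a directed ring, so that $D=49$ and $1/c=1.25$.

**Part 1.** Under Pattern 1, we have $1.02^{11}<1.25<1.02^{12}$. Preview $H=38$ gives $m=11$, and Proposition 1 bounds the cost. Preview $H=37$ gives $m=12$, and (6) reads $n\ge9$, so $V_M$ grows exponentially. The least sufficient preview for this class is 38.

**Part 2.** Under Pattern 2, no preview is needed, since $ac<1$. If $\kappa$ is raised to 101, then $ac=1$. By Theorem 3, $V_M$ now grows linearly for every $H\le48$. By Theorem 2, $H=49$ drives the state to zero in one step.

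These are worst-case statements about the class, not about the particular plant simulated in [1].

## V. Conclusion

For agents that know the initial state, we found the optimal rate on every strongly connected graph in sufficiently high dimension. We also found the least sufficient preview in every dimension on undirected graphs and directed rings. On directed rings with $n\ge2$, state feedback does not reduce that preview.

We have not determined the rate in general when (6) fails, the least preview in low dimension on arbitrary directed graphs, or the effect of signaling on arbitrary graphs. The Pattern 1 controllers forward up to $N$ matrices per message, which is more than in [1]. Whether the same bounds can be attained with shorter messages is also open.

## Appendix A: Proof of Proposition 1

Since $I\le W_k\le\kappa I$, we have $\|I-gW_k\|\le c$. Hence $\|y_b\|\le a^L\gamma^{b\ell}\|x_0\|$. Each step lies in at most $L$ windows, so (5) gives $\|u_t\|=O(\gamma^t)\|x_0\|$.

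The input $u^{(b)}$ contributes $-gW_{b\ell}y_b$ to the state at step $b\ell+L$. By induction, the response to $x_0$ and $u^{(0)},\dots,u^{(b-1)}$ equals $\Phi_{k,b\ell+L}y_b$ for all $k\ge b\ell+L$.

Given $k\ge L$, take the largest $b$ with $b\ell+L\le k$. The rest of $x_k$ is the response to the inputs $u^{(b')}$, $b'\ge b$, during the steps $b\ell,\dots,k-1$. There are fewer than $L+\ell$ such steps, so $\|x_k\|=O(\gamma^k)\|x_0\|$. The same bound is immediate for $k<L$.

Finally, $y_b$ uses $B_t$ only for $t\le(b-1)\ell+L-1$. If $\ell\ge m$, this index is at most $b\ell+H-D$, so every agent knows $y_b$ at step $b\ell$. If $\ell=L$, then $y_b=\Phi_{bL+L,bL}x_{bL}$, which is available under Pattern 2. ∎

## Appendix B: A Family of Hard Plants

Fix an integer $\nu$ with $2\le\nu\le n$, and a real $\mu>0$ such that $\nu\mu$ is an integer multiple of $L$. The plants have $A_k=aI$ and are indexed by signs $\epsilon_1,\epsilon_2,\dots\in\{-1,1\}$.

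*Directions.* Let $\sigma=\sqrt{1-c^2}$, $\lambda_0=e_\nu$, and $v_b=e_b$ for $1\le b<\nu$. For $b\ge1$, set

$$\lambda_b=c\lambda_{b-1}+\epsilon_b\sigma v_b,\qquad v_{b+\nu-1}=cv_b-\epsilon_b\sigma\lambda_{b-1}. \tag{7}$$

This rotates the pair $(\lambda_{b-1},v_b)$. By induction, $(\lambda_b,v_{b+1},\dots,v_{b+\nu-1})$ is an orthonormal basis of $\operatorname{span}(e_1,\dots,e_\nu)$ for every $b\ge0$. Moreover, $v_b$ depends only on $\epsilon_1,\dots,\epsilon_{b-\nu+1}$.

*Schedule.* We say that $v$ is *offered* at step $k$ if $(1-c)^{-1/2}v$ is placed in a column of $B_{k,i}$ for one agent $i$, its *holder*. Put $\tau_b=\lceil b\mu\rceil-1$ for $b\in\mathbb Z$, so that $\tau_b-\tau_{b-\nu}=\nu\mu$. For $b\ge1$, offer $v_b$ at every step $k\ge0$ with

$$\tau_{b-\nu}+L\le k\le\tau_b,\qquad k\equiv\tau_b\pmod L. \tag{8}$$

Offer $e_{\nu+1},\dots,e_n$ at every step $k\equiv-1\pmod L$. All other columns are zero. Holders are specified in each application. Holders and column positions never depend on the signs.

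**Lemma 1.** For all signs and holders, the plant belongs to $\mathcal P(a,\kappa)$.

*Proof.* Fix $k\ge0$, and let $\beta$ be the least integer with $\tau_\beta\ge k$. Since $\tau_0=-1$, we have $\beta\ge1$.

The window $[k,k+L-1]$ has exactly one step congruent to $\tau_b$. That step satisfies (8) if and only if $\tau_{b-\nu}<k\le\tau_b$, that is, $\beta\le b\le\beta+\nu-1$. The window therefore offers each of $v_\beta,\dots,v_{\beta+\nu-1},e_{\nu+1},\dots,e_n$ exactly once, and nothing else. In particular, $n$ columns per agent suffice.

The Gram matrix of these $n$ vectors is the identity except for the two entries $v_\beta^Tv_{\beta+\nu-1}=c$. Its eigenvalues lie in $\{1-c,1,1+c\}$. Hence $W_k=\sum_{t=k}^{k+L-1}B_tB_t^T$ has eigenvalues between $1$ and $(1+c)/(1-c)=\kappa$. Also $B_kB_k^T\le W_k$. ∎

Let $x_0=\lambda_0$, and let the inputs be given as functions of the signs. Call them *blind* if, at every offer of $v_b$, the input of its holder depends only on $\epsilon_1,\dots,\epsilon_{b-1}$.

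**Lemma 2.** If the inputs are blind, there are signs for which, at every $k\ge0$,

$$\|x_k\|+\sqrt\kappa\sum_{t=k}^{k+\nu\mu-1}a^{k-t-1}\|u_t\|\ \ge\ c^{\nu}\big(ac^{1/\mu}\big)^k. \tag{9}$$

*Proof.* We have

$$a^{-k}x_k=x_0+\sum_{t<k}a^{-t-1}B_tu_t. \tag{10}$$

Each offer of $v_b$ contributes a multiple of $v_b$ to the corresponding term $a^{-t-1}B_tu_t$. Let $\theta_bv_b$ be the total over all its offers. Put $z_0=x_0$ and $z_b=z_{b-1}+\theta_bv_b$.

By blindness, $z_b$ and $v_b$ depend only on $\epsilon_1,\dots,\epsilon_{b-1}$. We can therefore choose the signs in order so that $\epsilon_bv_b^Tz_b\ge0$. Since $\lambda_{b-1}\perp v_b$, (7) gives

$$\lambda_b^Tz_b\ge c\,\lambda_{b-1}^Tz_b=c\,\lambda_{b-1}^Tz_{b-1},\qquad\text{so}\qquad \lambda_b^Tz_b\ge c^b .$$

Fix $k$, take $\beta$ as in Lemma 1, and put $b=\beta+\nu-1$. From $\tau_{\beta-1}<k$ we obtain $\tau_b<k+\nu\mu$ and $b\le k/\mu+\nu$.

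By (8), no $v_{b'}$ with $b'>b$ is offered before step $k$. Also $\lambda_b\perp e_{\nu+1},\dots,e_n$. Thus, by (10), $\lambda_b^T(z_b-a^{-k}x_k)$ consists only of contributions from offers at steps $k\le t\le\tau_b$. Step $t$ contributes $a^{-t-1}\lambda_b^TB_t\tilde u_t$, where $\tilde u_t$ is $u_t$ with some entries set to zero. Hence

$$c^{k/\mu+\nu}\le c^b\le a^{-k}\|x_k\|+\sqrt\kappa\sum_{t=k}^{k+\nu\mu-1}a^{-t-1}\|u_t\|.$$

Multiplying by $a^k$ gives (9). ∎

Inequality (9) implies the bound in (b) with $\gamma=ac^{1/\mu}$. To verify blindness we use the following consequence of (7) and (8).

**(F)** The signs $\epsilon_b,\epsilon_{b+1},\dots$ affect only the offers of $v_{b'}$ with $b'\ge b+\nu-1$. None of these occurs before step $\tau_{b-1}+L$.

**Lemma 3.** Suppose that every holder's input at step $k$ depends on the signs only through $B_0,\dots,B_{k+h}$. If $h+\lceil\mu\rceil<L$, the inputs are blind.

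*Proof.* An offer of $v_b$ occurs at a step $k\le\tau_b\le\tau_{b-1}+\lceil\mu\rceil$. Thus $k+h<\tau_{b-1}+L$, and (F) applies. ∎

## Appendix C: Proof of Theorem 1

Property (a) is Proposition 1 with $\ell=m$. Since $H\le D+L-2$, the right side of (6) is less than $2(D+L)$.

For (b), take $\mu=m$. Let $\nu$ be the multiple of $L$ among the $L$ consecutive integers starting at $\lfloor(H+D)/m\rfloor+2$. Then $2\le\nu\le n$ and $(\nu-1)m>H+D$. Moreover,

$$\tau_b=bm-1,\qquad \tau_{b-1}+L=bm+H-D.$$

Choose agents $i,j$ with $d_{ij}=D$. Give an offer of $v_b$ at step $k$ to $j$ if $k<bm-D$, and to $i$ otherwise. Give the offers of $e_{\nu+1},\dots,e_n$ to $j$.

Fix $b$, and call an offer of $v_{b'}$ *revealing* if $b'\ge b+\nu-1$. By (F), all revealing offers occur at steps at least $bm+H-D$. Those given to $i$ by the second rule occur at steps at least $b'm-D>bm+H$. Now consider an offer of $v_b$ at step $k$.

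- If $k<bm-D$, its holder $j$ sees matrices only up to step $k+H<bm+H-D$. This is the only case when $D=0$.
- Otherwise its holder is $i\ne j$, and $k<bm$. Agent $i$ sees its own matrices only up to step $k+H<bm+H$. It sees those of $j$ only up to step $k+H-D<bm+H-D$. All other matrices are zero.

In neither case does the holder see a revealing offer. Every strategy therefore produces blind inputs, and Lemmas 1 and 2 give (b). ∎

## Appendix D: Proof of Theorem 2

**1) Sufficiency.** Let $h=L-\lceil L/n\rceil$. For $t\ge L$, define

$$G_t=\sum_{l=t-h-1}^{t-1}\Phi_{t,l+1}B_lB_l^T\Phi_{t,l+1}^T .$$

We first show that $G_t>0$ for some $t\in[L,2L-1]$. The bookkeeping resembles that of persistence barcodes [15].

Let $\mathcal R(s,t)$ be the sum of the ranges of $\Phi_{t,l+1}B_l$ over $s\le l<t$, with $\mathcal R(t,t)=\{0\}$. For $0\le s<t$, put

$$w(s,t)=\dim\mathcal R(s,t)-\dim\mathcal R(s+1,t).$$

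We have $\mathcal R(s,t+1)=A_t\mathcal R(s,t)+\operatorname{range}B_t$. Hence $A_t$ induces a surjection from $\mathcal R(s,t)/\mathcal R(s+1,t)$ onto $\mathcal R(s,t+1)/\mathcal R(s+1,t+1)$. It follows that $w(s,t+1)\le w(s,t)$.

For $t\ge L$, the bound $W_{t-L}\ge I$ gives $\sum_sw(s,t)=n$, and $w(s,t)=0$ for $s<t-L$. We can therefore keep $n$ tokens, of which $w(s,t)$ have age $t-s$ at step $t$. Ages lie in $\{1,\dots,L\}$. At each step a token either ages by one or is reset to age $1$.

Call a token *old* if its age exceeds $h+1$. Among the $L$ steps in $[L,2L-1]$, each token is old at most $L-h-1$ times. Indeed, if it is reset between two old steps, it spends at least $h+1$ intervening steps not old. Otherwise its old ages are distinct elements of $\{h+2,\dots,L\}$. Since

$$n(L-h-1)=n(\lceil L/n\rceil-1)<L,$$

there is a step $t\in[L,2L-1]$ with no old token. There $\mathcal R(t-h-1,t)=\mathbb R^n$, so $G_t>0$.

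This argument uses only the tuple $(A_l,B_l)_{0\le l\le2L-2}$. The tuples satisfying the norm bounds and $W_0,\dots,W_{L-1}\ge I$ form a compact set. On it, $\max_{L\le t<2L}\lambda_{\min}(G_t)$ is continuous and positive, and hence at least some $\delta>0$.

Let $t^*\le2L-1$ be the first $t\ge L$ with $G_t\ge\delta I$. Since $H-D\ge h$, at step $k$ every agent knows $G_t$ for all $t\le k+h+1$. All agents can thus identify $t^*$ by step $t^*-h-1$. They apply

$$u_{k,i}=-B_{k,i}^T\Phi_{t^*,k+1}^TG_{t^*}^{-1}\Phi_{t^*,0}x_0\qquad(t^*-h-1\le k<t^*)$$

and zero inputs at other steps. Then $x_k=0$ for $k\ge t^*$, and the cost is bounded uniformly over the class.

**2) Necessity.** We convert a distributed strategy with preview $H$ into a centralized one with preview $H-D$. The conversion uses inclusion–exclusion weights whose proper marginals are trivial. Signed weights with prescribed marginals are familiar from no-signaling models [16].

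Let $\mathcal C$ be the diametral set, let $\kappa_0=\kappa/r>1$, and put $c_0=(\kappa_0-1)/(\kappa_0+1)$. Take a single-agent plant $(aI,\bar B_t)$ in $\mathcal P(a,\kappa_0)$. For any sequence of nonempty sets $S_t\subseteq\mathcal C$, set $B_{t,i}=\bar B_t$ if $i\in S_t$, and $B_{t,i}=0$ otherwise. The resulting plant lies in $\mathcal P(a,\kappa)$.

For a function $f$ of $S_0,\dots,S_K$, define

$$Ef=\sum_{S_0,\dots,S_K\ne\emptyset}\ \prod_{t=0}^K(-1)^{|S_t|+1}\,f .$$

Since $\sum_{S\ne\emptyset}(-1)^{|S|+1}=1$, the value does not change when $K$ is increased. Fix a strategy and a unit $x_0$, and put $\bar x_k=Ex_k$ and $\bar u_k=E\sum_{i\in S_k}u_{k,i}$. By linearity,

$$\bar x_0=x_0,\qquad \bar x_{k+1}=a\bar x_k+\bar B_k\bar u_k .$$

We claim that $\bar u_k$ depends only on the $\bar B_t$ with $t\le k+H-D$, and that $\bar u_k=0$ if $H<D$.

This is clear if $D=0$. Otherwise fix $i\in\mathcal C$, choose $j\in\mathcal C$ with $d_{ij}=D$, and let $f=\mathbf 1[i\in S_k]\,u_{k,i}$. Consider $t\ge0$ with $k+H-D<t\le k+H$. Agent $i$ does not see $B_{t,j}$, and $j\ne i$. Adding $j$ to a nonempty $S_t$ that omits it therefore leaves $f$ unchanged and reverses the weight.

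These terms cancel in pairs, leaving only $S_t=\{j\}$, with weight $1$. So in computing $Ef$ we may fix $S_t=\{j\}$ for all such $t$. Every matrix that agent $i$ sees at these indices is then zero. If $H<D$, these indices include $k$, so $f=0$. Summing over $i$ proves the claim.

Take $\kappa$ so large that $\gamma:=ac_0^{n/L}>2^r-1$. There are two cases.

- If $H<D$, choose $\bar B_t=L^{-1/2}I$. Then $\|\bar x_k\|=a^k\ge\gamma^k$.
- If $D\le H<H^*$, then $(H-D)+\lceil L/n\rceil<L$, and in particular $n\ge2$. Apply Lemmas 1–3 to $(\bar x,\bar u)$ with $\kappa_0$, $\nu=n$, $\mu=L/n$ and $h=H-D$.

In both cases, for $M\ge L$,

$$\|\bar x_{M-L}\|+\sum_{t=M-L}^{M-1}\|\bar u_t\|\ge\gamma^M/C',$$

where $C'$ is independent of $M$ and of the strategy.

Each vector on the left is a signed sum of at most $(2^r-1)^{M+H}$ vectors. Each summand has norm at most $\max\{q_1^{-1/2},\sqrt r\}\,(\sup J_M)^{1/2}$, where the supremum is over the class and unit initial states. Hence $V_M$ is at least a positive constant times $\big(\gamma/(2^r-1)\big)^{2M}$. ∎

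## Appendix E: Proof of Theorem 3

Property (a) in parts 1 and 2 follows from Proposition 1. For the lower bounds, we move the offers through the network so that each holder acts before it can learn anything useful to signal.

**Part 1.** Take $\nu=2$ and $\mu=L$. Offers occur only at the steps $\tau_b=bL-1$, $b\ge1$, when the offered vectors are $v_b,v_{b+1},e_3,\dots,e_n$. Choose agents $p_1,p_2,\dots$ with

$$(\Delta-1)L+d_{p_b,p_{b+\Delta}}>H\qquad\text{for all } b,\Delta\ge1. \tag{11}$$

On the ring, take $p_b\equiv b\pmod N$. The left side of (11) is then at least $(\Delta-1)+(N-\Delta)=D>H$.

In the other case, cycle through the $\lfloor H/L\rfloor+2$ given agents. If $p_b\ne p_{b+\Delta}$, the distance in (11) exceeds $H$. If $p_b=p_{b+\Delta}$, then $\Delta-1\ge\lfloor H/L\rfloor+1$, and the first term exceeds $H$.

Give all offers of $v_b$ to $p_b$, together with the offers of $e_3,\dots,e_n$ at step $\tau_b$. The first offer of $v_{b+\Delta}$ occurs at step $\tau_b+(\Delta-1)L$. By (2) and (11), up to step $\tau_b$ agent $p_b$ sees no offer of any $v_{b+\Delta}$. The matrices it sees thus depend only on $\epsilon_1,\dots,\epsilon_{b-1}$.

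We show by induction on $k$ that, whenever $k\le\tau_b$, both $x_k$ and $u_{k,p_b}$ depend only on $\epsilon_1,\dots,\epsilon_{b-1}$. The state $x_k$ is determined by the offers at steps $\tau_{b'}<k$, and these have $b'+1\le b$. The vectors offered there depend only on the stated signs. So do the inputs of their holders $p_{b'}$ and $p_{b'+1}$, by the induction hypothesis. This proves the assertion for $x_k$, and hence for $u_{k,p_b}$.

The inputs are therefore blind, and Lemmas 1 and 2 give (b) with $\gamma=ac^{1/L}$.

**Parts 2 and 3.** If $H<D$, part 3 follows from part 1 and (3), because $c\to1$ as $\kappa\to\infty$. Assume now that $h=H-D\ge0$.

Give all offers at step $k$ to the agent $p(k)\equiv\lfloor k/(h+1)\rfloor\pmod N$. For $t\ge k+h+1$, let $\Delta=\lfloor t/(h+1)\rfloor-\lfloor k/(h+1)\rfloor$. Then

$$1\le\Delta\le\lceil(t-k)/(h+1)\rceil\le t-k-h,$$

and hence

$$t+d_{p(k),p(t)}\ge t+N-\Delta\ge k+N+h=k+H+1.$$

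At step $k$, agent $p(k)$ therefore sees no offer later than step $k+h$. Only this agent affects the plant at step $k$. By induction, $x_k$ and $u_{k,p(k)}$ depend on the signs only through $B_0,\dots,B_{k+h}$. Lemma 3 gives blindness whenever $h+\lceil\mu\rceil<L$.

For part 2, take $\mu=m=L-1-h\ge1$ and $\nu=L$, so that $2\le\nu\le n$. Lemmas 1 and 2 give (b) with $\gamma=ac^{1/m}$.

For part 3, take $\mu=L/n$ and $\nu=n$. The condition of Lemma 3 is then $H<H^*$. Lemmas 1 and 2 give (b) with $\gamma=ac^{n/L}$, which exceeds $1$ for large $\kappa$. ∎

## References

[1] P. Duan, Z. Duan, L. He, and L. Shi, "Linear quadratic regulator design for multi-input systems with a distributed cooperative strategy," arXiv:2107.12596, 2021. Journal version: "Distributed cooperative LQR design for multi-input linear systems," *IEEE Trans. Control Netw. Syst.*, 2023.

[2] S. P. Talebi and S. Werner, "Distributed Kalman filtering and control through embedded average consensus information fusion," *IEEE Trans. Autom. Control*, 2019.

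[3] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247.

[4] W. H. Kwon and A. E. Pearson, "On feedback stabilization of time-varying discrete linear systems," *IEEE Trans. Autom. Control*, 1978.

[5] G. Qu, Y. Shi, S. Lale, A. Anandkumar, and A. Wierman, "Stable online control of linear time-varying systems," *Proc. L4DC*, 2021.

[6] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," arXiv:2106.10497.

[7] R. Essick, J.-W. Lee, and G. E. Dullerud, "Control of linear switched systems with receding horizon modal information," *IEEE Trans. Autom. Control*, 2014.

[8] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, 2010.

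[9] F. Farokhi and K. H. Johansson, "Optimal control design under limited model information for discrete-time linear systems with stochastically-varying parameters," arXiv:1203.1276.

[10] A. Mishra, C. Langbort, and G. E. Dullerud, "Team optimal control of stochastically switched systems with local parameter knowledge," *IEEE Trans. Autom. Control*, 2015.

[11] J. Yu, D. Ho, and A. Wierman, "Online adversarial stabilization of unknown networked systems," arXiv:2203.02630.

[12] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[13] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *Proc. ALT*, 2020.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. Zomorodian and G. Carlsson, "Computing persistent homology," *Discrete Comput. Geom.*, 2005.

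[16] S. Abramsky and A. Brandenburger, "The sheaf-theoretic structure of non-locality and contextuality," *New J. Phys.*, 2011.
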